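\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathscr{X}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\es}{\varnothing}
\newcommand{\sm}{\setminus}
\newcommand{\up}{^{\uparrow}}

\title{Limited attention and optimal search:\\ A characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A decision maker who does not know the menu checks items one at a time, at a cost, and takes the best one she finds. For finitely many items, with choices observed from every menu, we characterize the behavior of a population of such searchers who share a strict preference. The necessary and sufficient condition is that each item satisfies Block--Marschak inequalities with respect to the items that are better than it. If costs may differ across items, and each searcher may hold her own correlated beliefs about availability, then Bayesian optimality adds no testable implication, whatever the cardinal utility. The model is behaviorally equivalent to a strengthening of monotone random attention. It contains shortlisting, list rationality, temptation, conspicuity, and path independent consideration, yet its share of all choices with limited attention vanishes as the number of items grows. We also determine the preferences compatible with the data. With at least four items, data that never violate regularity can reveal the whole ranking except for the order of the two best items.
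\end{abstract}

\section*{Introduction}

Limited attention explains choice reversals by supposing that a decision maker (DM) maximizes a stable preference over the items she notices. \citet{MNO} ask only that these items do not change when an unnoticed one is withdrawn. Their model does not say how the DM comes to notice anything, or whether she has good reasons to overlook the rest.

\citet{CP} show that several procedures with unrelated motivations, including shortlisting, list rationality, temptation, and conspicuity, are special cases of this model, each with its own kind of attention filter. They propose two problems for further work: to find limited attention representations of stochastic choice behavior, and to bound the DM's attention from the data. Their list also raises a more basic question. Do these procedures have anything in common beyond the filter property?

We show that they do. Each of them is the behavior of an expected utility maximizer who must pay to learn which items are available. Such a DM has a prior over menus. She checks items sequentially, updates her beliefs, stops optimally, and takes the best item she has found.

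Our main result, Theorem~\ref{T:main}, gives the full empirical content of this model, for deterministic and stochastic choices. We assume that all menus are observed, that searchers share a strict preference, and that item-specific costs and individual priors are otherwise unrestricted. Then four descriptions of the data are equivalent: optimal search; arbitrary adaptive search; limited attention with a \emph{totally monotone} attention rule; and a system of linear inequalities. The inequalities are those of \citet{BM}, taken for each item only with respect to better items. The theorem thus provides a limited attention representation for every stochastic choice that such a population can produce.

The characterization has three consequences. First, it identifies the compatible preferences exactly (Theorem~\ref{T:pref}). Search excludes no preference if and only if the data come from a random utility model. Unlike monotone random attention, it can reveal almost the whole ranking from regular data (Theorem~\ref{T:regular}). Second, for each compatible preference it gives explicit bounds on the probability that an item is considered, which are sharp among totally monotone rules (Theorem~\ref{T:attention}). Third, it locates the models in the literature. All the procedures studied by \citet{CP} are optimal search (Theorem~\ref{T:models}), although on $n\geq4$ items at most a fraction $n!\,(5/6)^{2^{n-4}}$ of the choices with limited attention are (Theorem~\ref{T:rare}).

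\smallskip
\textit{Related literature.--} The two closest characterizations are those of random utility by \citet{Falmagne} and of random attention by \citet{RAM}. Search lies between these models, and we borrow from both proofs. The use of M\"obius coefficients as conditional probabilities is in the spirit of \citet{Falmagne} and \citet{Fiorini}. Consideration sets made of the chosen item and all worse available ones appear in \citet{MNO} and \citet{RAM}. Inequalities of Block--Marschak type are combined with a fixed preference in the random categorization model of \citet{Aguiar}, which is a special case of random utility. \citet{AOM} obtain sharp bounds on attention under a different restriction, namely that an item is noticed less often in larger menus.

Revealed preference analyses of search have mostly used richer data or particular protocols. \citet{CaplinDean} observe provisional choices. In \citet{MN} and \citet{MS}, consideration expands from a starting point, which is observed in the main version of each model. The former is the closest precedent for our deterministic result, and it also uses an expansion axiom. \citet{ABD} characterize satisficing with random search orders. We use only choices from menus, allow any adaptive protocol, and ask when the protocol is optimal.

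Our DM solves the problem of \citet{Weitzman} with binary rewards that may be correlated. \citet{Chawla} study the correlated problem from an algorithmic viewpoint. \citet{SS} characterize the inspection probabilities of independent boxes as the information structure varies. That inference from the available items can rationalize context effects is an idea of \citet{Kamenica}, whose consumers learn about values rather than about availability. Finally, \citet{CM} and \citet{CGT} show that every stochastic choice is a mixture of decision trees that test availability. The restrictions found here arise because our trees must select the best item found, according to one preference.

Section~\ref{S:prelim} fixes notation. Section~\ref{S:search} characterizes search and derives what it reveals about preference and attention. Section~\ref{S:relations} compares search with other models, and Section~\ref{S:conclusion} discusses the limits of the results. Proofs are collected in the Appendix.

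\section{Preliminaries}\label{S:prelim}

Let $X$ be a finite set of $n\geq2$ items, and let $\X$ be the family of its nonempty subsets, called \emph{menus}. We drop braces when no confusion arises, as in $A\cup y$ or $xy$. A \emph{choice function} $c$ selects an item $c(A)\in A$ from each menu. A \emph{stochastic choice} $p$ assigns to each menu $A$ a probability distribution $p(\cdot,A)$ on $A$. We regard choice functions as stochastic choices with values in $\{0,1\}$.

A \emph{preference} is a strict linear order $\rhd$ on $X$. A function $u\colon X\to\mathbb R$ \emph{represents} $\rhd$ if $x\rhd y$ is equivalent to $u(x)>u(y)$. Given $\rhd$, we write
\[
x\up=\{y\in X: y\rhd x\},\qquad A_x=A\sm x\up,\qquad A\up=(\max(A,\rhd))\up .
\]

An \emph{attention filter} is a map $\Gamma\colon\X\to\X$ such that $\Gamma(A)\subseteq A$, and $\Gamma(A\sm y)=\Gamma(A)$ whenever $y\notin\Gamma(A)$. A \emph{choice with limited attention} is a choice function of the form $c(A)=\max(\Gamma(A),\rhd)$ for such a map \citep{MNO}.

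An \emph{attention rule} $\mu$ assigns to each menu $A$ a probability distribution $\mu(\cdot|A)$ on the nonempty subsets of $A$. The pair $(\mu,\rhd)$ \emph{generates} $p$ if
\begin{equation}\label{E:generate}
p(x,A)=\sum_{T:\;x\in T\subseteq A_x}\mu(T|A)\qquad\text{for all }x\in A\in\X.
\end{equation}
The rule is \emph{monotone} if $\mu(T|A)\geq\mu(T|A\cup y)$ whenever $T\subseteq A$.

For a real function $f$ of sets, and disjoint sets $A$ and $U$, put
\[
\Delta_Uf(A)=\sum_{V\subseteq U}(-1)^{|V|}f(A\cup V).
\]
In $\Delta_Up(x,A)$ and $\Delta_U\mu(T|A)$ the operator acts on the menu. For instance, $\Delta_yp(x,A)$ is the share that $x$ loses when $y$ is added to $A$. The inequality $\Delta_{yz}p(x,A)\geq0$ says that this loss is no larger when $z$ is also present. A stochastic choice is \emph{regular} if $\Delta_yp(x,A)\geq0$ for all $x\in A$ and $y\notin A$.

We refer to two known characterizations. By \citet[Theorems 1 and 2 and their proofs]{RAM}, $p$ is generated by $\rhd$ and some monotone rule if and only if $\Delta_yp(x,A)\geq0$ for all $x\in A$ and $y\in x\up\sm A$. By \citet{Falmagne}, $p$ is a \emph{random utility model}, that is, a mixture of choice functions that maximize linear orders, if and only if $\Delta_{X\sm A}\,p(x,A)\geq0$ for all $x\in A\in\X$.

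\section{Choice by search}\label{S:search}

\subsection{Search plans and optimal search}

The DM knows the ground set and her preference, but not the menu. She can \emph{check} an item to learn whether it is available, and she can choose only an item that she has found.

\begin{definition}\label{D:plan}
A \emph{search plan} $\sigma$ is a finite rooted binary tree. Each internal node is labeled by an item, no item appears twice on a path, and the two edges leaving a node are marked ``available'' and ``unavailable''. Every $A\subseteq X$ determines a path from the root to a leaf, the \emph{run} on $A$. Let $Q_\sigma(A)$ be the set of items checked on this run, and let $\Gamma_\sigma(A)=Q_\sigma(A)\cap A$ be the set of items found. We require $\Gamma_\sigma(A)\neq\es$ for every menu $A$. With a preference $\rhd$, the plan generates the choice function $c_\sigma(A)=\max(\Gamma_\sigma(A),\rhd)$.
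\end{definition}

Both the next item to check and the decision to stop may depend on everything learned so far. Examples are reading the first few available items of a list, satisficing with a threshold that adjusts along the way, and following links among products.

\begin{definition}\label{D:optimal}
Let $u$ represent $\rhd$, let $k\colon X\to(0,\infty)$ be a \emph{cost function}, and write $k(Q)=\sum_{x\in Q}k(x)$. Given a prior $\pi$ on $\X$, a plan is \emph{optimal for} $(u,k,\pi)$ if it maximizes
\[
\sum_{A\in\X}\pi(A)\bigl[u(c_\sigma(A))-k(Q_\sigma(A))\bigr]
\]
over all plans. A stochastic choice is \emph{generated by optimal search with} $(u,k)$ if it is a convex combination of choice functions $c_{\sigma_1},\dots,c_{\sigma_J}$, where each $\sigma_j$ is optimal for $(u,k,\pi_j)$ and each prior $\pi_j$ has full support on $\X$.
\end{definition}

Thus searchers share utility and costs but may hold different beliefs, and the composition of the population does not vary with the menu. Beliefs matter because the presence of one item can be news about another.

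\begin{example}\label{X:cycle}
Let $X=\{x,y,z\}$, with $u(x)=10$, $u(y)=5$, and $u(z)=0$. Each check costs $1$. The menus $\{z\}$, $\{y\}$, and $\{x,z\}$ have prior probabilities $0.5$, $0.3$, and $0.2$. Consider the plan that starts with $z$. If $z$ is available, it checks $x$ and stops. Otherwise it checks $y$, and it checks $x$ only if $y$ is also missing.

This plan finds the best item with probability one, at expected cost $2$. Any other plan that does so costs more: at least $2.1$ if it starts with $x$, at least $2.2$ if it starts with $y$, and more than $2$ if it starts with $z$. A plan that misses $x$ in $\{x,z\}$ loses $2$ in expected utility and pays at least $1$. So the plan is uniquely optimal, and it remains so for nearby priors with full support. It generates the cycle $c(xy)=y$, $c(yz)=z$, $c(xz)=x$, together with $c(xyz)=x$.
\end{example}

\subsection{Characterization}

The property of attention that corresponds to search extends monotonicity to differences of all orders.

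\begin{definition}\label{D:total}
An attention rule $\mu$ is \emph{totally monotone} if $\Delta_U\mu(T|A)\geq0$ for all menus $T\subseteq A$ and all $U\subseteq X\sm A$.
\end{definition}

Under search, $\Delta_U\mu(T|A)$ is the probability that the DM, facing $A$, finds exactly $T$ and looks in vain for every item of $U$. This is why it cannot be negative. We can now state the main result.

\begin{theorem}\label{T:main}
The following are equivalent for a stochastic choice $p$ and a preference $\rhd$:
\begin{enumerate}[\rm(i)]
\item for some $u$ representing $\rhd$ and some cost function $k$, $p$ is generated by optimal search with $(u,k)$;
\item for every $u$ representing $\rhd$ there is a cost function $k$ such that $p$ is generated by optimal search with $(u,k)$;
\item $p$ is a convex combination of choice functions generated by $\rhd$ and search plans;
\item $p$ is generated by $\rhd$ and a totally monotone attention rule;
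\item $\Delta_Up(x,A)\geq0$ for all $x\in A\in\X$ and all $U\subseteq x\up\sm A$.
\end{enumerate}
In {\rm(ii)}, $k$ can be chosen independently of $p$, and each prior can be chosen so that all its optimal plans generate the same choice function.
\end{theorem}

When these conditions hold, we call $p$ a \emph{choice by search} and say that $\rhd$ \emph{explains} $p$. The equivalence of (i), (ii), and (iii) is a non-testability result of the kind introduced by \citet{Afriat}. With costs and beliefs unobserved, choices cannot tell optimal search from any other search, and they carry no cardinal information about utility. The last sentence of the theorem shows that this does not rest on ties.

The proof has two constructions. The first builds plans from the data. For a menu $B$ with best item $x$, and for $W\subseteq x\up$, define
\begin{equation}\label{E:m}
m(B,W)=\Delta_W\,p\bigl(x,\,B\cup(x\up\sm W)\bigr).
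\end{equation}
Suppose that the DM holds $x$ and knows that the part of the menu weakly below $x$ is $B$. She draws a \emph{watch list} $W$ of better items, with probability proportional to $m(B,W)$, and checks it from worst to best. If she finds nothing, she stops. Otherwise she starts again from the new item. This procedure reproduces $p$.

The second construction makes the resulting choices optimal. The searcher believes that the menus on which she misses the best item are very unlikely, and that better items are rarer and more expensive to check. She then looks for every improvement that she regards as plausible, and uses cheap checks on inferior items to rule out the others.

For choice functions the conditions become simpler. Call an attention filter \emph{union-stable} if $\Gamma(A)=\Gamma(B)$ implies $\Gamma(A\cup B)=\Gamma(A)$. Additions that go unnoticed separately then go unnoticed together.\footnote{The fibers of such a filter are intervals of the Boolean lattice. The same structure appears in optimization, in the hypercube partitions of \citet{BG}.}

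\begin{corollary}\label{C:det}
The following are equivalent for a choice function $c$ and a preference $\rhd$:
\begin{enumerate}[\rm(i)]
\item for every $u$ representing $\rhd$ there are a cost function and a single prior with full support under which every optimal plan generates $c$;
\item $c=c_\sigma$ for some search plan $\sigma$;
\item $c=\max(\Gamma(\cdot),\rhd)$ for some union-stable attention filter $\Gamma$;
\item for all $x\in A\in\X$ and all $y,z\in x\up\sm A$,
\begin{align}
c(A\cup y)=x\ &\Longrightarrow\ c(A)=x,\tag{$\alpha$}\\
c(A\cup y)=c(A\cup z)=x\ &\Longrightarrow\ c(A\cup yz)=x.\tag{$\gamma$}
\end{align}
\end{enumerate}
\end{corollary}

Conditions $(\alpha)$ and $(\gamma)$ are contraction and expansion consistency, imposed only for items better than the chosen one. Condition $(\alpha)$ alone is equivalent to limited attention with preference $\rhd$. Indeed, a better item must have gone unnoticed, and conversely $(\alpha)$ makes $A\mapsto A_{c(A)}$ an attention filter. So $(\gamma)$ is exactly what search adds to limited attention.

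\subsection{Revealed preference}

Condition (v) of Theorem~\ref{T:main} involves a candidate preference. We now remove it.

\begin{definition}\label{D:E}
An item $x\in S$ is \emph{totally regular in} $S$ if $\Delta_Up(x,A)\geq0$ for every menu $A\subseteq X$ containing $x$ and every $U\subseteq S\sm A$. It is \emph{regular in} $S$ if this holds whenever $|U|=1$. We denote by $E(S)$ the set of items that are totally regular in $S$.
\end{definition}

\begin{theorem}\label{T:pref}
Let $p$ be a stochastic choice.
\begin{enumerate}[\rm(a)]
\item A preference $\rhd$ explains $p$ if and only if $\min(S,\rhd)\in E(S)$ for every $S\in\X$. Moreover, $p$ is a choice by search if and only if $E(S)\neq\es$ for every $S\in\X$.
\item Let $p$ be a choice by search, and let $x\neq y$. Then $x\rhd y$ for every $\rhd$ that explains $p$ if and only if $E(S)=\{y\}$ for some menu $S$ containing $x$.
\item Every preference explains $p$ if and only if $p$ is a random utility model.
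\end{enumerate}
\end{theorem}

To test the model, the experimenter picks any item of $E(X)$, ranks it last, and repeats on the remaining set. The data are a choice by search exactly when this process exhausts $X$, and the possible outputs are the explaining preferences. This is an instance of the enumeration procedure of \citet{dCR}. The same argument applies to the characterization of \citet{RAM}, which gives the comparison in Table~\ref{Tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Model & Condition on every menu $S$\\
\hline
Monotone random attention & some item is regular in $S$\\
Optimal search & some item is totally regular in $S$\\
Random utility & every item is totally regular in $S$\\
\hline
\end{tabular}
\caption{Three nested models and the conditions that characterize them.}
\label{Tab}
\end{table}

Under monotone random attention, regular data are compatible with all $n!$ preferences. The higher order inequalities can change this conclusion drastically.

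\begin{theorem}\label{T:regular}
Let $n\geq4$, and let $\rhd$ be a preference. There is a nonempty open set of stochastic choices, all regular and with positive probabilities, each of which is explained by exactly two preferences: $\rhd$, and the order obtained by exchanging its two best items.
\end{theorem}

Openness is relative to the set of all stochastic choices. Regular data cannot reveal more than this, because exchanging the two best items affects only inequalities with $|U|=1$.

\subsection{Revealed attention}

For $y\in A$, let $\varphi_\mu(y,A)=\sum_{T\ni y}\mu(T|A)$ be the probability that $y$ is considered in $A$. We write $[t]^+=\max\{t,0\}$.

\begin{theorem}\label{T:attention}
Suppose that $\rhd$ explains $p$, and let $y\in A\in\X$. As $\mu$ ranges over the totally monotone rules such that $(\mu,\rhd)$ generates $p$, the values of $\varphi_\mu(y,A)$ fill the closed interval with endpoints
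\begin{align*}
\underline\varphi(y,A)&=p(y,A)+\sum_{x\in A\cap y\up}\ \sum_{W\subseteq x\up\sm A}\bigl[m(A_x,W)-m(A_x\sm y,W)\bigr]^+,\\
\overline\varphi(y,A)&=p(y,A)+\sum_{x\in A\cap y\up}p(x,A).
\end{align*}
One mixture of search plans attains the upper bound for all $y$ and $A$. For each $y$, one totally monotone rule attains the lower bound for all $A\ni y$. If $p$ is a choice function, these two rules can be taken to be union-stable attention filters.
\end{theorem}

The lower bound says that an inferior item must have been noticed whenever it changes which better items the DM looks for. Hence attention to $y$ can be revealed at $A$ even if removing $y$ from $A$ leaves every choice probability unchanged.

\section{Relationships with other models}\label{S:relations}

\subsection{Models of choice as optimal search}

We recall the procedures examined by \citet{CP}, and attach a preference to each representation.

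\begin{definition}\label{D:models}
Let $c$ be a choice function and $\rhd$ a preference. The pair $(c,\rhd)$ is an instance of
\begin{enumerate}[\rm(a)]
\item \emph{shortlisting} \citep{Yildiz} if $c(A)=\max(\Gamma(A),\rhd)$, where $\Gamma(A)$ is the set of maximal items of $A$ under a fixed strict partial order;
\item \emph{list rationality} \citep{Yildiz} if $c(A)=c(\{c(A\sm y),y\})$ whenever $|A|\geq2$ and $y=\max(A,\rhd)$;
\item \emph{temptation} \citep{RS} if $c(A)$ is the unique maximizer over $x\in A$ of $\Phi(u(x),v(x)-\max_Av)$, where $u,v\colon X\to\mathbb R$, the function $\Phi$ is strictly increasing in both arguments, and $y\rhd x$ implies $u(y)\geq u(x)$;
\item \emph{salient limited attention} \citep{GPW23} if $c(A)=\max(\Gamma(A),\rhd)$, where $\Gamma(A\sm y)=\Gamma(A)\sm y$ for every $y\in A$ other than $c(A)$ and $\min(A,\rhd)$;
\item \emph{path independent consideration} \citep{LMNO} if $c(A)=\max(\Gamma(A),\rhd)$, where $\Gamma(A\cup B)=\Gamma(\Gamma(A)\cup B)$ for all menus $A$ and $B$.
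\end{enumerate}
In (d) and (e), $\Gamma$ maps each menu to a nonempty subset of it.
\end{definition}

By \citet[Corollaries 1 and 2]{CP}, cases (a) and (b) coincide with their optimal and competitive limited attention, with the same preference. The conspicuity model of \citet{KMS} generates the same choice functions as (d); see \citet{GPW23} and \citet[Theorem 2]{CP}. Rationalizable choice is case (a) with an empty partial order.

\begin{theorem}\label{T:models}
In each case of Definition~\ref{D:models}, the preference $\rhd$ explains $c$ by search. Consequently, any mixture of these procedures with a common preference $\rhd$ satisfies all the conditions of Theorem~\ref{T:main}.
\end{theorem}

Choices alone therefore cannot distinguish a tempted or shortlisting DM from a Bayesian searcher with the same ranking of the items. The theorem also gives testable restrictions on a population that has a common preference and mixes the five procedures in unknown proportions.

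\subsection{Search and limited attention}

Theorem~\ref{T:models} would say little if search explained most choices with limited attention. The two classes already differ on four items.

\begin{example}\label{X:four}
Let $z\rhd y\rhd x\rhd w$, and let $c$ maximize $\rhd$, except that $c(xy)=c(xz)=x$ and $c(wy)=w$. The exceptions concern only binary menus, so $(\alpha)$ holds and $c$ is a choice with limited attention. Viewing $c$ as a stochastic choice $p$, we have
\[
\Delta_{yz}\,p(x,\{x\})=\Delta_x\,p(y,wy)=\Delta_y\,p(z,xz)=-1.
\]
Thus $E(xyz)=\es$, and no preference explains $c$ by search.
\end{example}

\citet{GPW22} show that boundedly rational choices are rare among all choice functions. Search is rare even within limited attention.

\begin{theorem}\label{T:rare}
For $n\geq4$, the choices by search form a fraction at most $n!\,(5/6)^{2^{n-4}}$ of the choice functions with limited attention.
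\end{theorem}

With twelve items the bound is below $10^{-11}$.

\section{Concluding remarks}\label{S:conclusion}

The procedures collected by \citet{CP} share a mechanism, sequential search, and an axiom, expansion consistency with respect to better items. In stochastic data the axiom becomes a system of linear inequalities, and this system exhausts the implications of Bayesian search under a common preference.

The results have three limits. First, they use all menus and a single preference. On incomplete data the inequalities that can be evaluated remain necessary, but we do not claim that they are sufficient. Second, although Example~\ref{X:cycle} has equal costs and moderate beliefs, the general construction uses costs and probabilities of very different magnitudes. We have not characterized optimal search under restrictions such as equal costs. Third, the bounds of Theorem~\ref{T:attention} hold for every population of searchers with the given preference, but we have proved the lower bound sharp only in the larger class of totally monotone rules, and we have not proved either bound sharp among optimal plans.

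\section*{Appendix: proofs}

We start with a standard form of M\"obius inversion. Let $S$ be a finite set. Call $f\colon2^S\to\mathbb R$ \emph{totally monotone} if $\Delta_Uf(V)\geq0$ for all disjoint $U,V\subseteq S$, including $U=\es$. For $W\subseteq S$, let $e_W(V)$ equal $1$ if $V\cap W=\es$ and $0$ otherwise, and put $\widehat f(W)=\Delta_Wf(S\sm W)$.

\begin{lemma}\label{L:mobius}
\begin{enumerate}[\rm(a)]
\item We have $f=\sum_{W\subseteq S}\widehat f(W)\,e_W$. Each $e_W$ is totally monotone, and $f$ is totally monotone if and only if $\widehat f\geq0$.
\item If $f$ is the indicator of a family $\mathcal F\subseteq2^S$, the following are equivalent: $f$ is totally monotone; $f=0$ or $f=e_W$ for some $W$; $\mathcal F$ is closed under subsets, and it contains $V\cup yz$ whenever it contains $V\cup y$ and $V\cup z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\widehat f$ is the M\"obius transform of $W\mapsto f(S\sm W)$. Inversion gives $f(V)=\sum_{W\subseteq S\sm V}\widehat f(W)$, which is the stated expansion. Since $e_W(V\cup Z)=e_W(V)\prod_{z\in Z}e_W(z)$, we have
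\begin{equation}\label{E:diff}
\Delta_Ue_W(V)=e_W(V)\prod_{z\in U}(1-e_W(z))=\mathbf 1[\,U\subseteq W\subseteq S\sm V\,].
\end{equation}
So $\widehat f\geq0$ implies total monotonicity. The converse follows from the definition of $\widehat f$.

(b) If $f$ is totally monotone, the numbers $\widehat f(W)$ are nonnegative integers with sum $f(\es)\leq1$. Hence $f=0$ or $f=e_W$. These functions satisfy the other two conditions. Finally, assume the third condition with $\mathcal F$ nonempty, and let $I=\{y:\{y\}\in\mathcal F\}$. Closure under subsets gives $\mathcal F\subseteq2^I$, and induction on cardinality gives $2^I\subseteq\mathcal F$. Thus $f=e_{S\sm I}$.
\end{proof}

Fix $p$ and $\rhd$. For a menu $B$ with best item $x$, define $f_B(V)=p(x,B\cup V)$ for $V\subseteq x\up$. Then $m(B,W)=\widehat{f_B}(W)$, and condition (v) of Theorem~\ref{T:main} says that every $f_B$ is totally monotone. By Lemma~\ref{L:mobius}(a), this is equivalent to $m\geq0$, and in any case
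\begin{equation}\label{E:inverse}
p(x,A)=\sum_{W\subseteq x\up\sm A}m(A_x,W)\qquad\text{for all }x\in A\in\X.
\end{equation}
By Lemma~\ref{L:mobius}(b), a choice function satisfies (v) if and only if it satisfies $(\alpha)$ and $(\gamma)$.

The next two lemmas contain the two constructions.

\begin{lemma}\label{L:watch}
If $m\geq0$, there is a probability distribution over search plans such that $\Pr[c_\sigma(A)=x]=p(x,A)$ for all $x\in A\in\X$. Every plan in its support satisfies $\Gamma_\sigma(A)=A_{c_\sigma(A)}$ for all $A\in\X$.
\end{lemma}

\begin{proof}
Let $\omega$ assign to each menu $B$ a set $\omega(B)\subseteq B\up$. The plan $\sigma_\omega$ acts as follows on a menu $A$.
\begin{enumerate}[1.]
\item Check the items from worst to best until one is found, and call it $x$.
\item Check all unchecked items worse than $x$. This reveals $A_x$.
\item Check the items of $\omega(A_x)$ from worst to best. As soon as one is found, call it $x$ and return to step 2. If none is found, stop.
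\end{enumerate}
When step 3 begins, no item better than $x$ has been checked. So no item is checked twice, and $\Gamma_{\sigma_\omega}(A)=A_x$ for the last value of $x$. The successive values of $x$ form the increasing sequence
\[
x_1=\min(A,\rhd),\qquad x_{j+1}=\min\bigl(A\cap\omega(A_{x_j}),\rhd\bigr),
\]
which ends when the intersection is empty. Its last term is the chosen item.

Draw the sets $\omega(B)$ independently across menus. If $B$ has best item $x$ and $p(x,B)>0$, let $\Pr[\omega(B)=W]=m(B,W)/p(x,B)$. These numbers sum to one by \eqref{E:inverse}. If $p(x,B)=0$, put $\omega(B)=\es$.

We prove that $\Pr[c_{\sigma_\omega}(A)=x]=p(x,A)$ for all $A\ni x$, by induction on $x$ from worst to best. Put $B=A_x$, and let $R$ be the event that $x$ is chosen from $B$. Equivalently, $x$ occurs in the sequence for $B$. The induction hypothesis, which is not needed when $B=\{x\}$, gives
\[
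\Pr[R]=1-\sum_{y\in B\sm x}p(y,B)=p(x,B).
\]
Since $A_y=B_y$ for all $y\in B$, the sequences for $A$ and for $B$ have the same terms weakly below $x$. Therefore $x$ is chosen from $A$ if and only if $R$ occurs and $\omega(B)\cap A=\es$. The event $R$ depends only on the sets $\omega(B_y)$ with $y\in B\sm x$, so it is independent of $\omega(B)$. If $p(x,B)>0$, then \eqref{E:inverse} yields
\[
\Pr[c_{\sigma_\omega}(A)=x]=p(x,B)\sum_{W\subseteq x\up\sm A}\frac{m(B,W)}{p(x,B)}=p(x,A).
\]
If $p(x,B)=0$, then $\Pr[R]=0$. In this case $m\geq0$ and \eqref{E:inverse} give $m(B,\cdot)=0$, and hence $p(x,A)=0$ as well.
\end{proof}

\begin{lemma}\label{L:optimal}
Let $u$ represent $\rhd$. There is a cost function $k$ with the following property. For every choice function $c$ satisfying $(\alpha)$ and $(\gamma)$, there is a prior $\pi$ with full support such that every plan optimal for $(u,k,\pi)$ generates $c$.
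\end{lemma}

\begin{proof}
Label the items $1,\dots,n$ from worst to best, and write $[x]=\{1,\dots,x\}$. Let $g=\min_{x<n}(u(x+1)-u(x))>0$, and set
\[
M=2^{n+2},\qquad\varepsilon=M^{-n},\qquad\delta=g\,\varepsilon^nM^{-n-1},\qquad k(x)=\delta M^x .
\]
Since $k([x])<2\delta M^x$, we have
\begin{equation}\label{E:cost}
2^nk([x])<\tfrac12\,\delta M^{x+1}\qquad\text{for every }x.
\end{equation}

Let $c$ satisfy $(\alpha)$ and $(\gamma)$, and put $\G=\{A\in\X:c(A)=\max A\}$. By Lemma~\ref{L:mobius}(b), $f_B=0$ for $B\notin\G$, whereas for $B\in\G$ there is $W(B)\subseteq B\up$ with $f_B=e_{W(B)}$. This has three consequences.
\begin{itemize}
\item[(G1)] If $c(A)=x$, then $A_x\in\G$ and $A\cap W(A_x)=\es$.
\item[(G2)] If $B\in\G$ and $\es\neq V\subseteq B\up\sm W(B)$, then $B\cup V\notin\G$.
\item[(G3)] If $B\in\G$ and $z\in W(B)$, then $B\cup z\in\G$.
\end{itemize}
The first two are immediate. For the third, note that $c(B\cup z)\neq\max B=c(B)$, so that $(\alpha)$ forces $c(B\cup z)=z$.

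Give weight $\varepsilon^{\max A}$ to each $A\in\G$, and weight zero to the other menus. Let $\pi_0$ be the prior proportional to these weights. All payoffs below are computed with the weights, without normalization. Call a plan \emph{exact} if it finds $\max A$ for every $A\in\G$. We repeatedly use the fact that if two sets agree on all the items checked in the run on one of them, then they have the same run. Let $\sigma$ be optimal for $(u,k,\pi_0)$.

\smallskip
\emph{Step 1: $\sigma$ is exact.} Measure losses from the payoff of always obtaining $\max A$ at no cost. A plan that is not exact loses at least $g\varepsilon^n$. The plan that checks every item loses at most $2^nk(X)$, which is less than $g\varepsilon^n$ by \eqref{E:cost}.

\smallskip
\emph{Step 2: $W(B)\subseteq Q_\sigma(B)$ for every $B\in\G$.} If some $z\in W(B)$ were not checked at $B$, the runs on $B$ and $B\cup z$ would coincide. Then $\sigma$ would miss $z$ in $B\cup z$, contrary to (G3) and Step 1.

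\smallskip
\emph{Step 3: $Q_\sigma(B)\cap B\up\subseteq W(B)$ for every $B\in\G$.} Suppose that this fails at $B^*\in\G$, and let $x=\max B^*<n$. We construct a better plan $\tau$. Whenever its description calls for an item that has already been checked, the earlier answer is used.

On a menu $A$, the plan $\tau$ first simulates $\sigma$ until $\sigma$ stops. It performs the checks of items in $[x]$. When $\sigma$ asks for an item greater than $x$, it supplies the answer ``unavailable'' without checking. Let $D$ be the set of items skipped in this way. Then $\tau$ continues as follows.
\begin{itemize}
\item If $x$ has not been found, it checks $D$. It stops if no item of $D$ is available, and checks all remaining items otherwise.
\item If $x$ has been found, it checks the rest of $[x]$ and learns $B=A_x$. If $B\notin\G$, it checks all remaining items. If $B\in\G$, it checks $W(B)$. It stops if no item of $W(B)$ is available, and checks all remaining items otherwise.
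\end{itemize}
So $\tau$ can leave items unchecked in only two situations. In the first, $x$ was not found and $A\cap D=\es$. The simulation was then the true run of $\sigma$, and $Q_\tau(A)=Q_\sigma(A)$. In the second, $x$ was found, $A_x\in\G$, and $A\cap W(A_x)=\es$. If in addition $A\in\G$, then (G2) gives $A=A_x$, so that $x=\max A$. It follows that $\tau$ finds an item in every menu, and that $\tau$ is exact.

Both plans are exact, so only their costs on menus $A\in\G$ matter.
\begin{itemize}
\item If $\max A<x$, the first situation occurs, and the costs are equal.
\item If $\max A=x$, the simulation is the true run of $\sigma$, and it finds $x$ by Step 1. Thus $\tau$ pays $k([x])+k(W(A))$. By Step 2, $\sigma$ pays at least $k(W(A))$. At $A=B^*$ it pays at least $k(W(A))+k(x+1)$.
\item If $\max A>x$, then $\tau$ pays at most $k(X)$, and $A$ has weight at most $\varepsilon^{x+1}$.
\end{itemize}
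There are fewer than $2^n$ menus. By \eqref{E:cost}, the payoff of $\tau$ exceeds that of $\sigma$ by at least
\[
\varepsilon^x\bigl(k(x+1)-2^nk([x])\bigr)-\varepsilon^{x+1}2^nk(X)\;>\;\tfrac12\,\delta\varepsilon^x\bigl(M^{x+1}-M\bigr)\;>\;0.
\]
This contradicts the optimality of $\sigma$.

\smallskip
\emph{Step 4: $c_\sigma=c$.} Let $A$ be any menu, and put $x=c(A)$ and $B=A_x$. By (G1), $B\in\G$ and $A\sm B\subseteq B\up\sm W(B)$. By Step 3, the run on $B$ checks no item of $A\sm B$, so it is also the run on $A$. It finds $x$ by Step 1, and it finds nothing better. Hence $c_\sigma(A)=x$.

\smallskip
\emph{Step 5: full support.} Let $\pi$ be the mixture of $\pi_0$ and the uniform prior that gives weight $\eta>0$ to the latter. There are finitely many plans, and their payoffs are continuous in $\eta$. So for small $\eta$ every plan optimal for $\pi$ is optimal for $\pi_0$, and it generates $c$ by Step 4.
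\end{proof}

For disjoint $T,N\subseteq X$ with $T\neq\es$, define
\[
\chi_{T,N}(T'|A)=\mathbf 1[\,T'=T\subseteq A\text{ and }A\cap N=\es\,].
\]
For $V\subseteq X\sm T$ we have $\chi_{T,N}(T|T\cup V)=e_N(V)$. By Lemma~\ref{L:mobius}(a), any attention rule that is a nonnegative linear combination of these functions is totally monotone.

\begin{proof}[Proof of Theorem~\ref{T:main}]
The implications (ii)$\Rightarrow$(i)$\Rightarrow$(iii) follow from the definitions.

(iii)$\Rightarrow$(iv). Put $\mu(T|A)=\Pr[\Gamma_\sigma(A)=T]$, where $\sigma$ is drawn with the weights of the convex combination. Then $(\mu,\rhd)$ generates $p$. Consider a leaf of a plan, and let $T$ and $N$ be the sets of items reported available and unavailable on the path to it. A menu $A$ reaches this leaf exactly when $T\subseteq A$ and $A\cap N=\es$, and no menu reaches it if $T=\es$. Summing over leaves and plans expresses $\mu$ as a nonnegative combination of the functions $\chi_{T,N}$.

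(iv)$\Rightarrow$(v). If $V\subseteq x\up$, then $(A\cup V)_x=A_x$. Hence, for $U\subseteq x\up\sm A$, equation \eqref{E:generate} gives
\[
\Delta_Up(x,A)=\sum_{T:\;x\in T\subseteq A_x}\Delta_U\mu(T|A)\geq0 .
\]

(v)$\Rightarrow$(iii). This is Lemma~\ref{L:watch}.

(iii)$\Rightarrow$(ii). By the implications (iii)$\Rightarrow$(iv)$\Rightarrow$(v), each choice function in the convex combination satisfies (v), and therefore $(\alpha)$ and $(\gamma)$. Apply Lemma~\ref{L:optimal} to each of them. The same lemma gives the last sentence of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:det}]
Let $\Gamma$ map each menu to a nonempty subset of it. It is a union-stable attention filter if and only if, for each $T\in\X$, the family $\{V\subseteq X\sm T:\Gamma(T\cup V)=T\}$ is closed under subsets and unions. By Lemma~\ref{L:mobius}(b), this holds if and only if the rule $\mu(T|A)=\mathbf 1[\Gamma(A)=T]$ is totally monotone.

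The preceding proof shows that $\Gamma_\sigma$ has this property, so (ii) implies (iii). If (iii) holds, then $c$ satisfies condition (v) of Theorem~\ref{T:main}, which is equivalent to (iv). Lemma~\ref{L:optimal} shows that (iv) implies (i). Finally, (i) implies (ii) because an optimal plan exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:pref}]
(a) Condition (v) of Theorem~\ref{T:main} says that $x\in E(x\cup x\up)$ for every $x$. If $x\in E(S)$ and $x\in S'\subseteq S$, then $x\in E(S')$. This proves the first claim, and shows that the sets $E(S)$ are nonempty for a choice by search. Conversely, if they are all nonempty, choose successively $x_j\in E(X\sm\{x_1,\dots,x_{j-1}\})$. The preference $x_n\rhd\dots\rhd x_1$ satisfies (v).

(b) If $x\in S$ and $E(S)=\{y\}$, then by (a) every explaining preference ranks $y$ last in $S$. Suppose that there is no such $S$. In the construction just given, an item other than $y$ can then be chosen as long as $x$ remains. So $x$ can be chosen before $y$, and the resulting explaining preference has $y\rhd x$.

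(c) By (a), every preference explains $p$ if and only if $E(X)=X$. Apply Lemma~\ref{L:mobius}(a) to $V\mapsto p(x,x\cup V)$ on $2^{X\sm x}$. It shows that $x\in E(X)$ if and only if $\Delta_{X\sm A}\,p(x,A)\geq0$ for all $A\ni x$. Falmagne's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:regular}]
Label the items $1,\dots,n$ from worst to best. Put $P_i=\{i-1,n\}$ for $2\leq i\leq n-1$, and $P_n=\{n-2,n-1\}$. These pairs are distinct, $i\notin P_i$, and $P_i$ contains an item smaller than $i$. Let $\mathcal O$ be the set of stochastic choices such that
\begin{align}
\Delta_Up(x,A)&>0&&\text{whenever $x\in A$, $U\cap A=\es$, and either $|U|\leq1$ or $U\subseteq x\up$,}\label{E:pos}\\
\Delta_{P_i}p(i,X\sm P_i)&<0&&\text{for }i=2,\dots,n.\label{E:neg}
\end{align}
This set is open. Let $p\in\mathcal O$. By \eqref{E:pos}, $p$ is positive and regular, and both preferences in the statement explain it. For $j\leq n-2$ and $i>j$ we have $P_i\subseteq\{j,\dots,n\}$, so \eqref{E:neg} gives $E(\{j,\dots,n\})=\{j\}$. By Theorem~\ref{T:pref}(a), no other preference explains $p$.

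It remains to show that $\mathcal O\neq\es$. Call a ranking of $X$ \emph{allowed} if there is no $i$ such that its first two items form $P_i$ and its third item is $i$. Let $q$ be the random utility model that is uniform on the allowed rankings. By \eqref{E:diff}, $\Delta_Uq(x,A)$ is the probability that $x$ is ranked after all of $U$ and before all of $A\sm x$. In particular, $\Delta_{P_i}q(i,X\sm P_i)=0$.

To verify \eqref{E:pos} for $q$, it is enough to find an allowed ranking that begins with the items of $U$, followed by $x$. Any ordered pair begins an allowed ranking, since there are $n-2\geq2$ candidates for the third place and at most one is excluded. This settles the case $|U|\leq1$. If $|U|\geq2$ and $U\subseteq x\up$, list $U$ in decreasing order and then $x$. The third item is smaller than the first two, so the ranking is allowed.

Now modify $q$ by moving probability $\eta>0$, in each menu $X\sm P_i$, from $i$ to another item of that menu. For small $\eta$ the result $p$ is a stochastic choice satisfying \eqref{E:pos}. The modified menus are distinct and have the same size, so $X\sm P_i$ is the only one that enters $\Delta_{P_i}p(i,X\sm P_i)$. This difference therefore equals $-\eta$, and $p\in\mathcal O$.
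\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:attention}]
\emph{Upper bound.} If $y$ is considered, the chosen item is $y$ or a better one. Hence $\varphi_\mu\leq\overline\varphi$. The mixture of plans in Lemma~\ref{L:watch} induces the rule $\overline\mu$ with $\overline\mu(A_x|A)=p(x,A)$ for $x\in A$. This rule is totally monotone, and it attains the bound everywhere.

\emph{Lower bound.} Let $\mu$ be totally monotone, and let $(\mu,\rhd)$ generate $p$. For a menu $B$ with best item $x$, for $x\in T\subseteq B$, and for $W\subseteq x\up$, put
\[
\lambda(T,B,W)=\Delta_W\,\mu\bigl(T\,|\,B\cup(x\up\sm W)\bigr)\geq0 .
\]
By \eqref{E:generate}, $\sum_{T:\,x\in T\subseteq B}\lambda(T,B,W)=m(B,W)$. If $y\in B\sm T$, then
\[
\lambda(T,B\sm y,W)-\lambda(T,B,W)=\Delta_{W\cup y}\,\mu\bigl(T\,|\,(B\sm y)\cup(x\up\sm W)\bigr)\geq0 .
\]
Thus, for $y\in B\sm x$, the sets $T$ that omit $y$ contribute at most $m(B\sm y,W)$ to the sum $m(B,W)$. Consequently
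\begin{equation}\label{E:lower}
\sum_{T:\;x,y\in T\subseteq B}\lambda(T,B,W)\geq\bigl[m(B,W)-m(B\sm y,W)\bigr]^+ .
\end{equation}
By Lemma~\ref{L:mobius}(a), $\mu(T|A)=\sum_{W\subseteq x\up\sm A}\lambda(T,A_x,W)$ whenever $x\in T\subseteq A_x$. Sum \eqref{E:lower}, with $B=A_x$, over $x\in A\cap y\up$ and $W\subseteq x\up\sm A$. Adding the probability $p(y,A)$ of the consideration sets whose best item is $y$ gives $\varphi_\mu(y,A)\geq\underline\varphi(y,A)$.

\emph{Attainment of the lower bound.} Put $N(B,W)=W\cup\bigl(X\sm(B\cup B\up)\bigr)$. By \eqref{E:inverse},
\[
\overline\mu=\sum_{B\in\X}\ \sum_{W\subseteq B\up}m(B,W)\,\chi_{B,N(B,W)} .
\]
Fix $y$. For each menu $B\ni y$ whose best item is not $y$, and each $W\subseteq B\up$, let $N=N(B,W)$ and $\rho=\min\{m(B,W),m(B\sm y,W)\}$. Note that $N(B\sm y,W)=N\cup y$. In the expansion of $\overline\mu$, replace
\[
\rho\,\bigl(\chi_{B,N}+\chi_{B\sm y,\,N\cup y}\bigr)\qquad\text{by}\qquad\rho\,\chi_{B\sm y,\,N}.
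\]
Different pairs $(B,W)$ draw on different terms, so all coefficients remain nonnegative. The only effect of a replacement is to move probability $\rho$ from the consideration set $B$ to $B\sm y$, at the menus $A$ with $B\subseteq A$ and $A\cap N=\es$. These two sets have the same best item. The result is therefore a totally monotone rule that generates $p$ with $\rhd$. Since $m(B,W)-\rho=[m(B,W)-m(B\sm y,W)]^+$, it attains $\underline\varphi(y,A)$ for every $A\ni y$.

Mixtures of the two rules give the intermediate values. If $p$ is a choice function, then $m$ is integer valued, and so are both rules. They are then union-stable attention filters, by the first paragraph of the proof of Corollary~\ref{C:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:models}]
In each case we verify condition (iii) or (iv) of Corollary~\ref{C:det}. The statement about mixtures then follows from Theorem~\ref{T:main}.

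(a) Let $T$ be a value of $\Gamma$, and let $D$ be the set of items dominated by some member of $T$. By finiteness and transitivity, $\Gamma(A)=T$ if and only if $T\subseteq A\subseteq T\cup D$. So $\Gamma$ is a union-stable attention filter.

(b) Let $B$ have best item $x$, and let $V\subseteq x\up$. Removing the best item of $V$ repeatedly shows that $c(B\cup V)=x$ if and only if $c(B)=x$ and $c(xy)=x$ for all $y\in V$. Conditions $(\alpha)$ and $(\gamma)$ follow.

(c) Suppose that $x\in A$, $y\in x\up\sm A$, and $c(A\cup y)=x$. Since $u(y)\geq u(x)$ and $x$ is the unique maximizer, we have $v(y)<v(x)$. So the maximum of $v$, and with it the objective, is the same for $A$ and $A\cup y$. This gives $(\alpha)$. If the same assumptions hold for $z$, then the objective is the same for $A\cup y$, $A\cup z$, and $A\cup yz$. This gives $(\gamma)$.

(d) Removing an item that is neither chosen nor worst does not change the choice. In a menu containing $x$, no item of $x\up$ is worst, so $(\alpha)$ holds. For $(\gamma)$, we may assume $y\neq z$. One of the two, say $y$, differs from $c(A\cup yz)$. Removing it gives $c(A\cup yz)=c(A\cup z)=x$.

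(e) If $y\in A\sm\Gamma(A)$, then $\Gamma(A)=\Gamma(\Gamma(A)\cup(A\sm y))=\Gamma(A\sm y)$. If $\Gamma(A)=\Gamma(B)$, then $\Gamma(A)\subseteq B$, and so $\Gamma(A\cup B)=\Gamma(\Gamma(A)\cup B)=\Gamma(B)$. Thus $\Gamma$ is a union-stable attention filter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rare}]
Fix a preference $\rhd$, with four best items $t\rhd s\rhd r\rhd a$. Let $c_0$ be the restriction, to the menus not containing $a$, of a choice function satisfying $(\alpha)$ and $(\gamma)$. We count the extensions of $c_0$ to $\X$.

The menus containing $a$ split into $2^{n-4}$ blocks, one for each $B\subseteq X\sm\{a,r,s,t\}$. The block of $B$ consists of the eight menus $B\cup a\cup V$ with $V\subseteq\{r,s,t\}$. Under $(\alpha)$, for $|A|\geq2$ the item $c(A)$ is either $\max(A,\rhd)$ or $c(A\sm\max(A,\rhd))$. Hence the choices in a block are determined by $c(B\cup a)$ and by the family $H$ of nonempty sets $V$ for which $c(B\cup a\cup V)=\max(V,\rhd)$. Different families give different choices. Moreover, $c(B\cup a)$ is either $a$ or, if $B\neq\es$, the item $c_0(B)$.

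\smallskip
\emph{Extensions satisfying $(\alpha)$.} Take $c(B\cup a)=a$. All choices in the block then lie in $\{a,r,s,t\}$, so removing an item better than the chosen one never leads outside the block. Inspecting the sets $V$ of size two and three shows that $(\alpha)$ holds in the block exactly when
\begin{itemize}
\item[(H1)] for $j\rhd i$ in $\{r,s,t\}$, if $i,ij\notin H$ then $j\notin H$;
\item[(H2)] if $rs,rst\notin H$ then $rt\notin H$, and if moreover $r\notin H$ then $H=\es$.
\end{itemize}
We count the membership patterns that satisfy these conditions.
\begin{itemize}
\item If $r\in H$, there are $7$ patterns for $(s,t,st)$ and $7$ for $(rs,rt,rst)$, giving $49$.
\item If $r\notin H$ and $s\in H$, then $rs\in H$. There are $3$ patterns for $(t,rt)$ and $4$ for $(st,rst)$, giving $12$.
\item If $r,s\notin H$, there are $5$ patterns for $(t,rt,st)$ and $3$ patterns for $(rs,rst)$ with at least one member in $H$. Together with $H=\es$, this gives $16$.
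\end{itemize}
The total is $77$. The blocks can be filled independently, so $c_0$ has at least $77^{2^{n-4}}$ extensions satisfying $(\alpha)$.

\smallskip
\emph{Extensions satisfying $(\alpha)$ and $(\gamma)$.} Suppose first that $c(B\cup a)=a$. If $j\rhd i$ and $i\notin H$, the two conditions imply that $j\in H$ if and only if $ij\in H$. So $(s,t,st)$ has at most $6$ patterns. If $r\in H$, the same reasoning with $B\cup ar$ in place of $B\cup a$ leaves at most $6$ patterns for $(rs,rt,rst)$. If $r\notin H$, the membership of $rs$ and $rt$ is determined by that of $s$ and $t$, and there are at most $2$ possibilities for $rst$. This gives at most $36+12=48$ families.

Suppose next that $c(B\cup a)=c_0(B)=x$. For $j\in\{r,s,t\}$, the two conditions imply that $c(B\cup aj)=x$ if and only if $c_0(B\cup j)=x$. So $c_0$ determines the singletons in $H$, and at most $2^4=16$ families remain. In total, $c_0$ has at most $64^{2^{n-4}}$ extensions satisfying both conditions.

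\smallskip
Let $K$ be the number of possible restrictions $c_0$. By symmetry, it does not depend on $\rhd$. There are at least $K\cdot77^{2^{n-4}}$ choices with limited attention. Summing over the $n!$ preferences, at most $n!\,K\cdot64^{2^{n-4}}$ choice functions are choices by search. Since $64/77<5/6$, the bound follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Afriat(1967)]{Afriat}
\textsc{Afriat, S.\,N.}, 1967. The construction of utility functions from expenditure data. \textit{International Economic Review}, 8:\,67--77.

\bibitem[Aguiar(2017)]{Aguiar}
\textsc{Aguiar, V.\,H.}, 2017. Random categorization and bounded rationality. \textit{Economics Letters}, 159:\,46--52.

\bibitem[Aguiar, Boccardi, and Dean(2016)]{ABD}
\textsc{Aguiar, V.\,H., Boccardi, M.\,J., and Dean, M.}, 2016. Satisficing and stochastic choice. \textit{Journal of Economic Theory}, 166:\,445--482.

\bibitem[Block and Marschak(1960)]{BM}
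\textsc{Block, H.\,D., and Marschak, J.}, 1960. Random orderings and stochastic theories of responses. In \textit{Contributions to Probability and Statistics}, Stanford University Press, 97--132.

\bibitem[Brise and G\"artner(2011)]{BG}
\textsc{Brise, Y., and G\"artner, B.}, 2011. Clarkson's algorithm for violator spaces. \textit{Computational Geometry}, 44:\,70--81.

\bibitem[Caplin and Dean(2011)]{CaplinDean}
\textsc{Caplin, A., and Dean, M.}, 2011. Search, choice, and revealed preference. \textit{Theoretical Economics}, 6:\,19--48.

\bibitem[Carpentiere and Petralia(2025)]{CP}
\textsc{Carpentiere, D., and Petralia, A.\,E.}, 2025. Limited attention and models of choice: A behavioral equivalence. arXiv preprint.

\bibitem[Cattaneo et al.(2026)]{AOM}
\textsc{Cattaneo, M.\,D., Cheung, P.\,H.\,Y., Ma, X., and Masatlioglu, Y.}, 2026. Attention overload. arXiv:2110.10650, version of September 2026.

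\bibitem[Cattaneo et al.(2020)]{RAM}
\textsc{Cattaneo, M.\,D., Ma, X., Masatlioglu, Y., and Suleymanov, E.}, 2020. A random attention model. \textit{Journal of Political Economy}, 128:\,2796--2836.

\bibitem[Chawla et al.(2020)]{Chawla}
\textsc{Chawla, S., Gergatsouli, E., Teng, Y., Tzamos, C., and Zhang, R.}, 2020. Pandora's box with correlations: Learning and approximation. In \textit{Proceedings of the 61st IEEE Symposium on Foundations of Computer Science}.

\bibitem[Chen, Gallego, and Tang(2019)]{CGT}
\textsc{Chen, N., Gallego, G., and Tang, Z.}, 2019. The use of binary choice forests to model and estimate discrete choices. arXiv:1908.01109.

\bibitem[Chen and Mi\v{s}i\'c(2022)]{CM}
\textsc{Chen, Y.-C., and Mi\v{s}i\'c, V.\,V.}, 2022. Decision forest: A nonparametric approach to modeling irrational choice. \textit{Management Science}, 68:\,7090--7111.

\bibitem[de Clippel and Rozen(2021)]{dCR}
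\textsc{de Clippel, G., and Rozen, K.}, 2021. Bounded rationality and limited data sets. \textit{Theoretical Economics}, 16:\,359--380.

\bibitem[Falmagne(1978)]{Falmagne}
\textsc{Falmagne, J.-C.}, 1978. A representation theorem for finite random scale systems. \textit{Journal of Mathematical Psychology}, 18:\,52--72.

\bibitem[Fiorini(2004)]{Fiorini}
\textsc{Fiorini, S.}, 2004. A short proof of a theorem of Falmagne. \textit{Journal of Mathematical Psychology}, 48:\,80--82.

\bibitem[Giarlotta, Petralia, and Watson(2022)]{GPW22}
\textsc{Giarlotta, A., Petralia, A.\,E., and Watson, S.}, 2022. Bounded rationality is rare. \textit{Journal of Economic Theory}, 204, 105509.

\bibitem[Giarlotta, Petralia, and Watson(2023)]{GPW23}
\textsc{Giarlotta, A., Petralia, A.\,E., and Watson, S.}, 2023. Context-sensitive rationality: Choice by salience. \textit{Journal of Mathematical Economics}, 109, 102913.

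\bibitem[Kamenica(2008)]{Kamenica}
\textsc{Kamenica, E.}, 2008. Contextual inference in markets: On the informational content of product lines. \textit{American Economic Review}, 98:\,2127--2149.

\bibitem[Kibris, Masatlioglu, and Suleymanov(2023)]{KMS}
\textsc{Kibris, \"O., Masatlioglu, Y., and Suleymanov, E.}, 2023. A theory of reference point formation. \textit{Economic Theory}, 75:\,137--166.

\bibitem[Lleras et al.(2021)]{LMNO}
\textsc{Lleras, J.\,S., Masatlioglu, Y., Nakajima, D., and Ozbay, E.\,Y.}, 2021. Path-independent consideration. \textit{Games}, 12, 21.

\bibitem[Masatlioglu and Nakajima(2013)]{MN}
\textsc{Masatlioglu, Y., and Nakajima, D.}, 2013. Choice by iterative search. \textit{Theoretical Economics}, 8:\,701--728.

\bibitem[Masatlioglu, Nakajima, and Ozbay(2012)]{MNO}
\textsc{Masatlioglu, Y., Nakajima, D., and Ozbay, E.\,Y.}, 2012. Revealed attention. \textit{American Economic Review}, 102:\,2183--2205.

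\bibitem[Masatlioglu and Suleymanov(2021)]{MS}
\textsc{Masatlioglu, Y., and Suleymanov, E.}, 2021. Decision making within a product network. \textit{Economic Theory}, 71:\,185--209.

\bibitem[Ravid and Steverson(2021)]{RS}
\textsc{Ravid, D., and Steverson, K.}, 2021. Bad temptation. \textit{Journal of Mathematical Economics}, 95, 102480.

\bibitem[Sato and Shirakawa(2026)]{SS}
\textsc{Sato, H., and Shirakawa, R.}, 2026. Feasible search behavior. arXiv:2609.16431.

\bibitem[Weitzman(1979)]{Weitzman}
\textsc{Weitzman, M.\,L.}, 1979. Optimal search for the best alternative. \textit{Econometrica}, 47:\,641--654.

\bibitem[Yildiz(2016)]{Yildiz}
\textsc{Yildiz, K.}, 2016. List-rationalizable choice. \textit{Theoretical Economics}, 11:\,587--599.

\end{thebibliography}
\end{document}
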